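# Secure Aggregation over One-Way Links: Feasible Networks and the Minimum Number of Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure aggregation when links are one-way and the server never transmits, so that a sender is not told whether its recipient has dropped out. There are $N$ users with models of length $L$, of whom $T$ may collude with the server and $D$ may drop out. We characterize the networks on which perfect security is possible. Besides two connectivity conditions, every dropout must be noticeable by $T+1$ survivors. The minimum number of links is exactly $\max\{N(D+1),\lceil N(T+D+1)/2\rceil+D+1\}$. For $T>3D$ this is also the minimum number of messages, and messages of length $L$ suffice, which halves the cost of SwiftAgg. For all $T$ and $D$, longer messages attain the same count up to a term independent of $N$, even if users drop out in the middle of the protocol. Finally, we give a network whose optimal user-to-user load is $\Theta(N^2)L$ for fixed $T>D\ge1$, and falls to $O(N)L$ when a constant number of links are reversed.

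## I. Introduction

In federated learning, a server repeatedly needs the sum of the models held by $N$ users. Secure aggregation [1] gives it this sum and nothing more, even if $T$ users collude with it and $D$ users drop out. The usual way to handle dropouts relies on feedback: once the survivors are known, a further round removes the masks [1]–[3].

SwiftAgg, due to Jahani-Nezhad, Maddah-Ali, Li and Caire [4], needs no such feedback. Its server never transmits, and its groups of $\nu=T+D+1$ users are joined by links that run in one direction. It uses $N\nu$ one-way links, each once. Its successor SwiftAgg+ [5] lowers the load by sending more and shorter messages. This design raises a question: *which one-way networks support secure aggregation with dropouts, and how few links and messages are enough?*

Much is known when nobody drops out. Chor and Kushilevitz [6] showed that about $N(T+1)/2$ messages are necessary and sufficient for private addition with a fixed schedule. Sun [7] found the optimal load on the complete network, and Yi et al. [8] found it for protocols with a separate key distribution phase. Connectivity among the honest users is the known condition for masking with shared keys [9], and Bell et al. [10] use Harary graphs to obtain it. Directed networks have been studied for sending one secret to one receiver [11], [12], also with crashes [13]. Aggregation has a further obstacle. If the server can pretend that a user has dropped out, it can decode two sums and subtract them.

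We prove the following results.

1. Three graph conditions are necessary and sufficient for a one-way network to support secure aggregation. When they hold, polynomial load suffices.
2. We find the minimum number of links for all $T$ and $D$. We find the minimum number of messages exactly for $T>3D$, and within an additive $O(D^2)$ otherwise.
3. The leading term of the message count is unchanged if users may drop out at arbitrary times.
4. The directions of a few links can change the optimal load by a factor of order $N$.

The lower bounds hold for all schemes, linear or not. Table I compares message counts. In it, $\rho=\max\{D+1,\nu/2\}$, and $K$ and $B$ are design parameters.

**Table I.** Number and length of messages.

| Approach | Dropouts | Messages | Length |
|---|---|---|---|
| Chor–Kushilevitz [6] | none | about $N(T+1)/2$ | $L$ |
| SwiftAgg [4] | $D$ | $N\nu$ | $L$ |
| SwiftAgg+ [5] | $D$ | $N(T+D+K)$ | $L/K$ |
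| Theorem 2, $T>3D$ | $D$ | $\lceil N\nu/2\rceil+D+1$ (optimal) | $L$ |
| Theorem 3 | $D$, at any time | $(\rho+3\nu^2/B)N$ | $O(\nu B)L$ |
| Lower bound | $D$ | at least $\rho N$ | any |

Section II gives the model and Section III the results. Sections IV–VI present three schemes, and Section VII proves the converses.

**Notation:** We write $[n]=\{1,\dots,n\}$. Entropies are in base $|\mathbb F|$. A graph is $k$-connected if it has more than $k$ vertices and stays connected when fewer than $k$ are deleted.

## II. Problem Formulation

We use the setting of [4]. User $n\in[N]$ holds a model $\mathbf W_n\in\mathbb F^L$ and private discrete randomness $\mathcal Z_n$. The $\mathcal Z_n$ are independent of each other and of the models. We put $\nu=T+D+1$ and assume $N>\nu$.

A *network* is a directed graph on the users and the server, with no link leaving the server. Links are private and error-free. The *underlying graph* is the undirected graph on the users alone in which two users are adjacent if a link joins them in either direction.

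A scheme has a *schedule*, which is a fixed finite sequence of links, with repetitions allowed. At each step the sender transmits a function of its model, its randomness and what it has received so far. It may transmit the null symbol $\perp$.

The users in a set $\mathcal D$ with $|\mathcal D|\le D$ drop out. As in the formulation of [4], they send $\perp$ throughout. The other users are *survivors*, and we put $\mathcal S=[N]\setminus\mathcal D$. The users in a set $\mathcal T$ with $|\mathcal T|\le T$ follow the scheme but collude with the server. The sets $\mathcal T$ and $\mathcal D$ may intersect. The *view* consists of the models and randomness of $\mathcal T$ and all messages addressed to $\mathcal T$ or to the server. We require the following for all $\mathcal D$ and $\mathcal T$.

**1. Correctness:** The messages received by the server determine $\sum_{n\in\mathcal S}\mathbf W_n$.

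**2. Privacy Constraint:** The distribution of the view is unchanged when any fixed models $\mathbf W_n$ are replaced by $\mathbf W_n+\Delta_n$, provided that
$$\Delta_n=0\ \text{ for } n\in\mathcal T,\qquad \sum_{n\in\mathcal S}\Delta_n=0. \tag{1}$$

For independent uniform models, this is equivalent to the mutual information constraint of [4]. Our converses allow the decoder to know $\mathcal D$, and our schemes do not need this.

Theorem 3 concerns a stronger requirement, *dropouts at arbitrary times*. Here each user of $\mathcal D$ stops sending at an arbitrary fixed point of the schedule. The stopping points must determine a set $\mathcal S\supseteq[N]\setminus\mathcal D$ that the server learns and for which both conditions hold.

**Definition 1.** The *number of messages* of a scheme is the length of its schedule. Steps that carry $\perp$ count, since silence also conveys information.

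**Definition 2.** The loads $R_{\rm user}$ and $R_{\rm uplink}$ are the sums of the entropies of the messages sent to users and to the server, respectively, divided by $L$. We take independent uniform models, the worst $\mathcal D$, and the upper limit as $L\to\infty$.

Our messages have headers whose length does not depend on $L$. We omit them when stating lengths.

**Definition 3.** A survivor $w$ is a *witness* of $v\in\mathcal D$ if there is a directed path from $v$ to $w$ on which every user except $v$ survives.

## III. Main Results

**Theorem 1.** *A network supports secure aggregation if and only if the following conditions hold, where $\mathcal D$ ranges over all sets of at most $D$ users.*

- *(C1) For every $\mathcal D$, each survivor has a directed path to the server that avoids $\mathcal D$.*
- *(C2) The underlying graph is $\nu$-connected.*
- *(C3) For every $\mathcal D$, each user in $\mathcal D$ has at least $T+1$ witnesses.*

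*If they hold, there is a scheme that sends $O(\nu N^3)L$ symbols on each link.*

*Proof.* See Sections VI and VII-A. ∎

Condition (C3) does not follow from the other two. Link every user to the server and to all users with larger numbers. Then (C1) and (C2) hold, but user $N$ has no witness, so even one dropout cannot be tolerated.

**Theorem 2.** *The minimum number of links in a network that supports secure aggregation is*
$$\mu=\begin{cases}N(D+1), & T\le D,\\ \lceil N\nu/2\rceil+D+1, & T>D.\end{cases}$$
*The minimum number of messages lies between $\mu$ and $\mu+3\nu^2$. If $T>3D$, it equals $\mu$ and is attained with messages of length $L$, with $R_{\rm uplink}=1$ and $R_{\rm user}\le\lceil N\nu/2\rceil$.*

*Proof.* The lower bounds are in Section VII-B. Lemma 1 and Theorem 1 show that $\mu$ links suffice. Section IV treats $T>3D$. The bound $\mu+3\nu^2$ follows from Theorem 3 with $B=N$, because $\rho N\le\mu$. ∎

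**Theorem 3.** *Let $\rho=\max\{D+1,\nu/2\}$, and let $B$ be an integer with $\nu<B\le N$. There is a scheme for dropouts at arbitrary times with at most $(\rho+3\nu^2/B)N$ messages, each of length $O(\nu B)L$. Only $\nu$ users send to the server.*

*Proof.* See Section V. ∎

Thus the optimal number of messages per user tends to $\rho$ as $N\to\infty$, in both dropout models. To leading order, privacy against up to $D+1$ colluders costs no extra messages. SwiftAgg has the minimum number of messages when $T=0$, and asymptotically twice the minimum when $T>D$.

For the last result, put $a=\lceil\nu/2\rceil$ and place the users $1,\dots,N$ on a circle. The network $\vec G$ has a link $i\to j$ whenever $i<j$ and the two users are at cyclic distance at most $a$. In addition, its last $\nu$ users are linked to the server and, in both directions, to each other. The $a(a+1)/2$ links $i\to j$ with $j-i\ge N-a$ are its *closing links*.

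**Theorem 4.** *Let $T>D\ge1$ and $N\ge3\nu$. The optimal user-to-user load on $\vec G$ satisfies*
$$\frac{(N-2\nu)^2}{\nu+1}\le R_{\rm user}\le O(\nu^2N^2).$$
*If the closing links are reversed, then $R_{\rm user}\le aN$ is achievable.*

*Proof.* See Section VII-C. ∎

## IV. The Proposed Scheme for $T>3D$

This scheme adapts the private addition protocol of [6], in which a user sends random vectors on all but one of its links and a balancing vector on the last. A user can balance correctly only if it knows which of its recipients survive. We supply this knowledge in the headers of messages that have to be sent anyway.

Throughout the paper, a *key* is a fresh uniform vector in $\mathbb F^L$.

### A. Motivating Example

Let $N=12$, $T=4$ and $D=1$, for which SwiftAgg sends 72 messages. Link user $i$ to $i+1$, $i+2$ and $i+3$ modulo 12, and link users 11 and 12 to the server. This gives 38 links. Suppose that user 7 drops out.

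In a first pass, the users speak in increasing order on the links $i\to i+3$, $11\to1$, $12\to1$ and $12\to2$. Each message holds a key and the list of users that the sender knows to be present. User 1 hears of everyone except 4 and 7. Had user 4 dropped out, user 7 would have been reported through user 10. So user 1 concludes that $\mathcal D=\{7\}$.

In a second pass, this conclusion and a balancing vector travel along $1,\dots,6,8,\dots,12$ to the server. The other unused links between survivors carry keys. If $\mathbf M_{i,j}$ is the vector on $i\to j$, then user 4 sends
$$\mathbf M_{4,5}=\mathbf W_4+\mathbf M_{1,4}+\mathbf M_{2,4}+\mathbf M_{3,4}-\mathbf M_{4,6}.$$
It leaves out the key that it sent to user 7. It has five surviving neighbors, so four colluders miss at least one of its links.

### B. General Case

We first define a network $G_N$ for all $T$ and $D$. It contains the *spine*, which consists of the links $i\to j$ with $0<j-i\le D+1$. Its last $D+1$ users are linked to the server. The remaining links are as follows.

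- If $T\le D$, include all links $i\to i+j \pmod N$ with $j\in[D]$.
- If $T>D$, take the Harary graph [15]. For $2\le\nu<N$, it is $\nu$-connected, has $\lceil N\nu/2\rceil$ edges, and contains all pairs at cyclic distance at most $\lfloor\nu/2\rfloor$. Orient these pairs as $i\to i+j\pmod N$ with $j\le\lfloor\nu/2\rfloor$, and orient any other edges arbitrarily. This includes the spine, since $\lfloor\nu/2\rfloor\ge D+1$.

**Lemma 1.** *The network $G_N$ has $\mu$ links and satisfies (C1)–(C3).*

*Proof.* For $T\le D$, every user has exactly $D+1$ outgoing links. For $T>D$, the count is immediate.

Consecutive survivors are joined by a spine link, and the last survivor is linked to the server. This gives (C1). A user $v\in\mathcal D$ reaches every survivor by cyclic steps of length at most $D$, because at most $D-1$ other users drop out. This gives (C3).

It remains to check (C2) for $T\le D$. Delete at most $T+D\le2D$ users. Two cyclically consecutive remaining users are adjacent unless the gap between them has at least $D+1$ deleted users, or at least $D$ in the case of the gap that passes from $N$ to $1$. Two such gaps would need $2D+1$ deletions. So at most one adjacency around the circle is missing, and the graph is connected. ∎

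Now let $T>3D$. Then $G_N$ contains all cyclic steps of length at most $2D+1$. The scheme has two steps.

1. **First Pass:** Users $1,\dots,N$ take turns. On each outgoing link to a user, other than the spine links, a user sends a key and a list. The list contains the sender and everyone on the lists that it has received so far. After this pass, the first survivor determines $\mathcal D$ by Lemma 2 below.

2. **Second Pass:** The survivors take turns in increasing order. The *exit link* of survivor $i$ is the spine link to the next survivor, or the link to the server if there is no next survivor. User $i$ sends keys on its other spine links to survivors. On its exit link it sends $\mathcal D$ and the unique vector for which
$$\sum_{e\text{ leaving }i}\mathbf M_e-\sum_{e\text{ entering }i}\mathbf M_e=\mathbf W_i. \tag{2}$$
Here $\mathbf M_e$ is the vector on link $e$, and the sums cover the links between survivors and the exit link to the server. All other spine and server links carry $\perp$.

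### C. Proof of Correctness

**Lemma 2.** *After the first pass, the first survivor $f$ can determine $\mathcal D$.*

*Proof.* We may assume $D\ge1$. Let $\Lambda$ consist of $f$ and everyone on the lists that $f$ has received. Let $\mathcal U=[N]\setminus\Lambda$, so that $\mathcal D\subseteq\mathcal U$.

Suppose that $\mathcal U\ne\mathcal D$. Let $x$ be the largest survivor whose transmitted list is not contained in $\Lambda$. Every survivor in $\mathcal U$ is at most $x$. Since $f\le D+1$, each of the last $D+1$ users has a first-pass link to $f$. Hence $x\le N-D-1$.

User $x$ sends its list to the $D$ users
$$J=\{x+D+2,\dots,x+2D+1\}\pmod N.$$
Suppose that some $y\in J$ survives. If $y>x$, then the list of $y$ contains that of $x$ and is contained in $\Lambda$. If $y<x$, then $J$ passes beyond $N$ and contains $1,\dots,y$, so it contains $f$. Both cases contradict the choice of $x$. Therefore $\mathcal D=J$ and $|\mathcal U|>D$.

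User $f$ can now decide as follows.

- If $|\mathcal U|\le D$, then $\mathcal D=\mathcal U$.
- If $|\mathcal U|>D$ and $f>1$, then $\mathcal D$ is the cyclic interval of length $D$ that ends at $f-1$.
- If $|\mathcal U|>D$ and $f=1$, then $J$ does not pass beyond $N$, so it lies above $x$. Thus $\mathcal D$ consists of the $D$ largest elements of $\mathcal U$. ∎

Every survivor therefore knows $\mathcal D$ and all its incoming vectors at its turn in the second pass. Adding (2) over the survivors shows that the server receives $\sum_{n\in\mathcal S}\mathbf W_n$.

### D. The Communication Loads

Each link is scheduled once and carries at most one vector. Only one vector reaches the server. So there are $\mu$ messages, $R_{\rm uplink}=1$ and $R_{\rm user}\le\lceil N\nu/2\rceil$.

### E. Proof of Privacy

All three of our privacy proofs use the same observation. The randomness of the scheme is uniform on a vector space, so adding a fixed vector preserves its distribution. Given $\Delta$ as in (1), it suffices to find a fixed translation of the randomness that cancels the effect of $\Delta$ on the view. Headers and the positions of $\perp$ depend only on the dropouts, so they are never affected.

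By (C2), the users in $\mathcal S\setminus\mathcal T$ induce a connected subgraph. By (1), their $\Delta_n$ sum to zero. Take a spanning tree of this subgraph. Working inward from its leaves, assign vectors $\delta_e$ to its links so that the outgoing minus the incoming vectors equal $\Delta_n$ at each user $n$. Put $\delta_e=0$ on all other links.

Add $\delta_e$ to the key on each non-exit link. The equations (2) determine the exit vectors uniquely, so these also change by $\delta_e$. Since $\delta_e=0$ on every link that meets $\mathcal T$ or the server, the view is unchanged. ∎

## V. The Proposed Scheme for Dropouts at Arbitrary Times

In this scheme, most users speak at a single turn and never learn whether their recipients survive. Each sends shares of its model to a small group along paths that ignore the directions of the links. Passing a secret along such a path by revealing differences of keys is a known technique in secure message transmission [11]–[13]. The groups are then joined by the sequences of SwiftAgg.

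We assume $|\mathbb F|>N$. For a smaller field, pad the models and regard them as vectors over an extension field. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F$. A *sharing polynomial* of a vector has degree at most $T$, that vector as its constant term, and keys as its other coefficients [14]. For $A\subseteq[N]$ with $|A|\le T$, let
$$p_A(x)=\prod_{i\in A}(1-x/\alpha_i).$$
This polynomial has degree at most $T$, equals 1 at zero, and vanishes at $\alpha_i$ for $i\in A$.

We use two forms of Menger's theorem [16]. In a $\nu$-connected graph, any two vertices are joined by $\nu$ internally disjoint paths. Also, any vertex $v$ is joined to any $\nu$ other vertices by paths, one to each, that have only $v$ in common.

### A. General Case

1. **Grouping:** Split the users into $\lfloor N/B\rfloor$ blocks with sizes between $B$ and $2B$. Steps 1–4 run separately in each block $\gamma$. Number its users $1,\dots,b$, and let $\mathcal H$ be the underlying graph of $G_b$. Correctness and privacy use only that $\mathcal H$ is $\nu$-connected and contains the spine.

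   The last $\nu$ users $c_1,\dots,c_\nu$ form the *group*, and the others are *outer* users. For each outer user $v$, fix paths $P_{v,t}$ in $\mathcal H$ from $v$ to $c_t$, $t\in[\nu]$, that have only $v$ in common. All users on $P_{v,t}$ except $c_t$ are outer. For each path and each of its edges, the lower-numbered end draws a key. Each user $n$ also draws a sharing polynomial $\mathbf F_n$ of $\mathbf W_n$.

2. **Passing a Table:** A *table* has one entry per path, consisting of a vector and a counter. The users take turns in increasing order. User $n$ adopts the table of the highest-numbered user among $n-D-1,\dots,n-1$ from which it has received one. If there is none, it adopts the zero table.

   An outer user $n$ then updates the entry of each path $P_{v,t}$ through $n$ for which it holds the keys of the edges at $n$. Let $\mathbf K_1,\dots,\mathbf K_m$ be the keys of this path, in order from $v$. User $n$ adds one to the counter, and adds to the vector
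$$\mathbf F_v(\alpha_t)-\mathbf K_1\ \text{ if } n=v,\qquad \mathbf K_i-\mathbf K_{i+1}\ \text{ if } n \text{ joins edges } i \text{ and } i+1. \tag{3}$$
   It then sends one message to each higher-numbered neighbor, containing the table and the keys for that edge.

   An entry is *complete* if its counter is $m$. Its vector is then $\mathbf E_{v,t}=\mathbf F_v(\alpha_t)-\mathbf K_m$.

3. **Intra-Group Secret Sharing:** At its turn, member $c_t$ draws a sharing polynomial $\mathbf R_{v,t}$ of the last key of $P_{v,t}$, for each such key that it has received. To every other member $c_{t'}$ it sends one message containing its table, $\mathbf F_{c_t}(\alpha_{t'})$ and all the values $\mathbf R_{v,t}(\alpha_{t'})$. After all turns, each member sends a confirmation to $c_1,\dots,c_{D+1}$. A confirmation to oneself needs no message.

4. **Agreement:** Each of $c_1,\dots,c_{D+1}$ forms a *proposal*. It calls $P_{v,t}$ *usable* if the entry in its own table is complete, and $c_t$ has shared $\mathbf R_{v,t}$ and confirmed. The proposal lists the set $\mathcal S_\gamma$ of confirmed members and of outer users with at least $T+1$ usable paths. For each such outer user $v$, it also lists a set $I_v$ of $T+1$ usable indices and their vectors $\mathbf E_{v,t}$.

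   The group then uses the standard rotating-coordinator method. In turn, $c_1,\dots,c_{D+1}$ send their current proposals to all other members, and each recipient replaces its proposal by the one received.

5. **Inter-Group Aggregation:** Let $\lambda_{v,t}$ be the Lagrange coefficients for evaluating at zero from the points $\alpha_t$, $t\in I_v$. The final proposal defines
$$\mathbf Q_\gamma(x)=\sum_{c_t\in\mathcal S_\gamma}\mathbf F_{c_t}(x)+\sum_{\text{outer }v\in\mathcal S_\gamma}\ \sum_{t\in I_v}\lambda_{v,t}\big(\mathbf E_{v,t}+\mathbf R_{v,t}(x)\big). \tag{4}$$
   As in SwiftAgg, the $t$th members of the groups form a sequence that ends at the server. Each adds $\mathbf Q_\gamma(\alpha_t)$ to a running sum, appends $\mathcal S_\gamma$, and passes the result on. A member whose predecessor sends nothing also sends nothing.

### B. Proof of Correctness

The table adopted by user $n$ contains the updates of each earlier user at most once. We claim that it contains those of all earlier users outside $\mathcal D$. Let $u$ be the last earlier user outside $\mathcal D$, if there is one. Then $u\ge n-D-1$, so $n$ receives the table of $u$ and adopts the table of some $y\ge u$. That table contains the updates of $y$ and, by induction, those of all users before $y$ outside $\mathcal D$. This proves the claim.

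A path that avoids $\mathcal D$ is therefore usable for every member who forms a proposal. An outer user outside $\mathcal D$ has at least $\nu-D=T+1$ such paths. So every proposal includes all users of the block outside $\mathcal D$. It includes no user who is silent throughout.

At least one of $c_1,\dots,c_{D+1}$ is outside $\mathcal D$. After its turn in Step 4, all members hold the same proposal, and later turns only repeat it.

A confirmation shows that all shares of its sender have been delivered. Hence every member can evaluate (4) at its own point. Also $\mathbf E_{v,t}+\mathbf R_{v,t}(0)=\mathbf F_v(\alpha_t)$, so $\mathbf Q_\gamma(0)=\sum_{n\in\mathcal S_\gamma}\mathbf W_n$.

At most $D$ sequences are interrupted. The server thus receives at least $T+1$ values of $\sum_\gamma\mathbf Q_\gamma$, which has degree at most $T$. It learns $\mathcal S=\bigcup_\gamma\mathcal S_\gamma$ and interpolates the required sum.

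### C. The Communication Loads

In a block of size $b$, the outer users send at most $\rho b+1$ messages, one per edge of $\mathcal H$. The sharing, the confirmations and the agreement each use at most $\nu(\nu-1)$ messages, and Step 5 uses $\nu$. The total is at most $\rho b+3\nu^2$. Summing over the blocks gives the count in Theorem 3. A block has fewer than $\nu b$ paths, so each message holds $O(\nu B)$ vectors.

### D. Proof of Privacy

Fix the stopping points, which determine $\mathcal S$ and the sets $I_v$, and let $\Delta$ satisfy (1). Let $A$ be the set of positions $t$ that a colluder occupies in some group, so $|A|\le T$.

For an outer user $v\notin\mathcal T$, let $A_v$ be the set of $t$ for which $P_{v,t}$ meets $\mathcal T$. These paths share only $v$, so $|A_v|\le T$. For an outer user $v\in\mathcal T$, put $A_v=\emptyset$. Define $\delta_{v,t}=\Delta_v\,p_{A_v}(\alpha_t)$. This is zero whenever $P_{v,t}$ meets $\mathcal T$.

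Make the following changes.

- For each outer user $v$, add $\Delta_v\,p_{A_v}$ to $\mathbf F_v$.
- Add $\delta_{v,t}$ to every key of $P_{v,t}$, and add $\delta_{v,t}\,p_A$ to $\mathbf R_{v,t}$ if it is drawn.
- For each group member $c$, add $\Delta_c\,p_A$ to $\mathbf F_c$.

These changes add $\Delta$ to the models and translate the randomness. They preserve every update (3), and hence all tables and proposals. They also preserve every key, polynomial and share held by a colluder.

The polynomial $\mathbf Q_\gamma$ changes by $\big(\sum_{n\in\mathcal S_\gamma}\Delta_n\big)p_A$, because $\sum_{t\in I_v}\lambda_{v,t}\delta_{v,t}=\Delta_v$. So the running sums at positions in $A$ are unchanged. By (1), $\sum_\gamma\mathbf Q_\gamma$ is unchanged too. The whole view is therefore unchanged, which proves Theorem 3. ∎

## VI. The Proposed Scheme for Arbitrary Networks

Assume (C1)–(C3). In a general network there may be no user who can learn all of $\mathcal D$. As in [1], we give the users masks that sum to zero and open the masks of those who drop out. Here the witnesses decide which masks are opened.

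To *publish* a value means to flood it. For $N$ rounds, each user forwards on all its outgoing links whatever it has not yet forwarded. By (C1), anything published by a survivor reaches the server.

### A. General Case

The scheme is built from *exchanges*. In an exchange, user $u$ has a vector $\mathbf x$, and user $w$ either has a vector $\mathbf y$ or abstains.

If $u\ne w$, fix $\nu$ internally disjoint paths between them in the underlying graph. They draw sharing polynomials $\mathbf f$ of $\mathbf x$ and $\mathbf g$ of $\mathbf y$. A key is sent across each edge of each path, in an available direction. Let $\mathbf K_1,\dots,\mathbf K_m$ be the keys of path $t$. Its successive users publish
$$\mathbf f(\alpha_t)-\mathbf K_1,\quad \mathbf K_1-\mathbf K_2,\quad\dots,\quad\mathbf K_{m-1}-\mathbf K_m,\quad \mathbf K_m+\mathbf g(\alpha_t). \tag{5}$$
A user who lacks a key omits its value, and so does $w$ if it abstains. If $u=w$, this user publishes $\mathbf x+\mathbf y$ unless it abstains.

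**Lemma 3.** *(a) If $u$ and $w$ survive and $w$ does not abstain, the server obtains $\mathbf x+\mathbf y$.*

*(b) Let $u,w\notin\mathcal T$. Add $\delta$ to $\mathbf x$ and, unless $w$ abstains, subtract $\delta$ from $\mathbf y$. A fixed translation of the randomness of the exchange then leaves all publications and all keys held by $\mathcal T$ unchanged.*

*Proof.* The case $u=w$ is clear. For (a), at least $T+1$ paths avoid $\mathcal D$, and on each of them (5) sums to $(\mathbf f+\mathbf g)(\alpha_t)$. For (b), let $A$ index the at most $T$ paths that meet $\mathcal T$. Add $\delta p_A$ to $\mathbf f$, subtract it from $\mathbf g$ unless $w$ abstains, and add $\delta p_A(\alpha_t)$ to every key of path $t$. ∎

The scheme has three steps.

1. **Reporting Dropouts:** Every user sends a token on each outgoing link. A user who misses a token from $v$ publishes a report that $v$ has dropped out. The survivors holding this report are exactly the witnesses of $v$. No report is ever made about a survivor.

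2. **Masking:** Each user $v$ draws a sharing polynomial $\mathbf F_v$ of $\mathbf W_v$. Each user $j\in[\nu]$ draws polynomials $\mathbf Q_{j,1},\dots,\mathbf Q_{j,N}$ of degree at most $T$, uniformly subject to $\sum_v\mathbf Q_{j,v}(0)=0$. For all $v\in[N]$ and $j\in[\nu]$, users $v$ and $j$ run an exchange with inputs $\mathbf F_v(\alpha_j)$ and $\mathbf Q_{j,v}(0)$.

3. **Opening Masks:** For all $j\in[\nu]$ and $v,w\in[N]$, users $j$ and $w$ run an exchange. The input of $j$ is $\mathbf Q_{j,v}(\alpha_w)$. User $w$ inputs zero if it holds a report about $v$, and abstains otherwise.

### B. Proof of Correctness

By (C3) and (C1), the reports tell the server $\mathcal D$. Let $j\in[\nu]$ survive. For each survivor $v$, Step 2 gives the server $\mathbf F_v(\alpha_j)+\mathbf Q_{j,v}(0)$. For each $v\in\mathcal D$, Step 3 and (C3) give it $T+1$ values of $\mathbf Q_{j,v}$, and hence $\mathbf Q_{j,v}(0)$. These $N$ vectors sum to $\sum_{v\in\mathcal S}\mathbf F_v(\alpha_j)$. At least $T+1$ users $j\in[\nu]$ survive, so the server can interpolate $\sum_{v\in\mathcal S}\mathbf W_v$.

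### C. The Communication Loads

There are $O(\nu N^2)$ exchanges, each with $O(N)$ keys and publications. Each of these crosses a given link at most once. So each link carries $O(\nu N^3)L$ symbols.

### D. Proof of Privacy

Let $\Delta$ satisfy (1). The models of silent users affect no message, so we may assume that $\Delta_v=0$ for $v\in\mathcal D$. Put $p=p_{\mathcal T}$. Add $\Delta_v\,p$ to $\mathbf F_v$, and subtract $\Delta_v\,p(\alpha_j)\,p$ from $\mathbf Q_{j,v}$. This preserves the constraint in Step 2 and every polynomial drawn there by a colluder.

In Step 2, the two inputs of an exchange change by the opposite amounts $\pm\Delta_v\,p(\alpha_j)$. These are zero if $v$ or $j$ colludes.

In Step 3, the input of $j$ changes by $-\Delta_v\,p(\alpha_j)\,p(\alpha_w)$. If this is nonzero, then $j,w\notin\mathcal T$ and $v$ survives, so $w$ abstains.

Lemma 3(b) therefore applies to every exchange whose inputs change. The exchanges use separate randomness, so the translations can be made together, and the view is unchanged. This proves the sufficiency part of Theorem 1. ∎

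## VII. Proofs of the Converse Results

### A. Necessity of the Conditions

Fix a correct and private scheme, and a nonzero $\mathbf e\in\mathbb F^L$.

*Condition (C1).* If a survivor has no path to the server that avoids $\mathcal D$, its model does not affect what the server receives. This contradicts correctness.

*Condition (C2).* This is the usual partition argument, as in [6]. If (C2) fails, the users can be partitioned into admissible sets $\mathcal D$ and $\mathcal T$ and nonempty sets $\mathcal A$ and $\mathcal B$ with no link between $\mathcal A$ and $\mathcal B$.

Take an execution in which all models are zero. By privacy, a second execution has the same view, with one model in $\mathcal A$ equal to $\mathbf e$, one in $\mathcal B$ equal to $-\mathbf e$, and the rest zero. Form a third execution by taking the models and randomness of $\mathcal A$ from the second and all others from the first.

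The messages of the colluders are functions of the view. By induction along the schedule, $\mathcal A$ behaves as in the second execution and $\mathcal B$ as in the first. So the server receives the same messages as in the first execution, although the sum is now $\mathbf e$. This contradicts correctness.

*Condition (C3).* Suppose that $v\in\mathcal D$ has at most $T$ witnesses, and let them form $\mathcal T$. The set $\mathcal A=[N]\setminus(\mathcal D\cup\mathcal T)$ is nonempty, and no link enters it from $\{v\}\cup\mathcal T$. So for fixed models and randomness, $\mathcal A$ sends the same messages under the dropout sets $\mathcal D$ and $\mathcal D\setminus\{v\}$.

Let the actual dropout set be $\mathcal D\setminus\{v\}$. The colluders can recompute their own messages with those of $v$ replaced by $\perp$. Together with the server, they then know everything that the server would receive under $\mathcal D$. They decode both sums and obtain $\mathbf W_v$. But privacy requires the same distribution of views when $\mathbf e$ is added to $\mathbf W_v$ and subtracted from a model in $\mathcal A$. This contradiction completes the proof of Theorem 1. ∎

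### B. The Number of Links and Messages

By (C2), every user has at least $\nu$ neighbors, so there are at least $\lceil N\nu/2\rceil$ links between users. By (C1), at least $D+1$ users are linked to the server. This gives $\lceil N\nu/2\rceil+D+1$ links.

Next, suppose that a user $v$ has at most $D$ outgoing links. If none goes to the server, let all its recipients drop out, and (C1) fails. If one goes to the server, let $v$ and its other recipients drop out, and (C3) fails. So there are at least $N(D+1)$ links.

Every feasible network thus has at least $\mu$ links. The links in a schedule form a feasible network, so every scheme has at least $\mu$ messages. ∎

### C. The Load on $\vec G$

We first prove the upper bounds of Theorem 4. The assumptions give $D+1\le a\le T$. The pairs at cyclic distance at most $a$ form a Harary graph with $aN$ edges, which is $2a$-connected and contains the spine. Using it as $\mathcal H$ in Section V with $B=N$ gives a scheme on $\vec G$ with $R_{\rm user}=O(\nu^2N^2)$.

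After the closing links are reversed, all cyclic steps of length at most $a$ are available. Every survivor can then reach every other, so they learn $\mathcal D$ by flooding their names, at a cost independent of $L$. The two passes of Section IV on these $aN$ links give $R_{\rm user}\le aN$.

For the lower bound, fix any scheme on $\vec G$. Run it with independent uniform models and no dropouts, and put $n=N-\nu$. Users $1,\dots,n$ receive only from lower-numbered users and have no links to the server.

Let $\mathbf Y$ consist of all messages on the closing links. Their senders lie in $[a]$. For $a\le k\le n$, let $\mathbf X_k$ consist of all messages on the links $i\to j$ with $i\le k<j\le i+a$. Then $(\mathbf Y,\mathbf X_k)$ is everything that leaves the set $[k]$.

**Lemma 4.** *For $a<k\le n$, we have $I(\mathbf Y;\mathbf X_{k-1})\ge I(\mathbf Y;\mathbf X_k)+L$.*

*Proof.* The coalition $\{k+1,\dots,k+a\}$ has size at most $T$, sees $\mathbf X_k$, and contains neither $k$ nor $N$. By privacy, adding a vector to $\mathbf W_k$ and subtracting it from $\mathbf W_N$ does not change the distribution of $\mathbf X_k$. Since $\mathbf X_k$ does not depend on $\mathbf W_N$, it follows that
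$$H(\mathbf W_k\mid\mathbf X_k)=L. \tag{6}$$

Given $(\mathbf Y,\mathbf X_k)$, simulate users $k+1,\dots,N$ with zero models and fixed randomness. The simulated server decodes $\mathbf W_1+\dots+\mathbf W_k$. Now repeat the simulation with the messages of user $k$ replaced by $\perp$. Users before $k$ cannot notice its absence, so this is a valid execution with $\mathcal D=\{k\}$. It yields $\mathbf W_1+\dots+\mathbf W_{k-1}$. Hence
$$H(\mathbf W_k\mid\mathbf X_k,\mathbf Y)=0. \tag{7}$$

Finally, $(\mathbf W_k,\mathcal Z_k)$ is independent of $(\mathbf Y,\mathbf X_{k-1})$, and $\mathbf X_k$ is a function of $(\mathbf X_{k-1},\mathbf W_k,\mathcal Z_k)$. Therefore
$$\begin{aligned}
I(\mathbf Y;\mathbf X_{k-1})&=I(\mathbf Y;\mathbf X_{k-1},\mathbf W_k,\mathcal Z_k)\\
&\ge I(\mathbf Y;\mathbf X_k,\mathbf W_k)\\
&=I(\mathbf Y;\mathbf X_k)+H(\mathbf W_k\mid\mathbf X_k)-H(\mathbf W_k\mid\mathbf X_k,\mathbf Y).
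\end{aligned}$$
The lemma follows from (6) and (7). ∎

Lemma 4 gives $H(\mathbf X_k)\ge I(\mathbf Y;\mathbf X_k)\ge(n-k)L$ for $a\le k\le n$. Each message belongs to at most $a$ of the $\mathbf X_k$, so
$$R_{\rm user}\ge\frac1a\sum_{k=a}^{n}(n-k)\ge\frac{(n-a)^2}{2a}\ge\frac{(N-2\nu)^2}{\nu+1}.$$
This proves Theorem 4. ∎

## VIII. Conclusion

A one-way network supports secure aggregation exactly when the survivors can reach the server, the underlying graph is $(T+D+1)$-connected, and every dropout has $T+1$ witnesses. The optimal number of messages per user tends to $\max\{D+1,(T+D+1)/2\}$, even with dropouts at arbitrary times. The load depends much more strongly on the directions of the links, and can be quadratic in $N$ on a network of bounded degree.

Three questions remain open. For $1\le T\le3D$, we have not determined the additive term in the number of messages. In the same range, we do not know whether messages of length $L$ can attain the leading term. Finally, we have not characterized the networks that tolerate dropouts at arbitrary times.
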